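# On Multi-Layer ISTA, Critical Step Sizes and the Hardness of Recurrent Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded pursuit algorithms let us read neural networks as convex solvers. The Multi-Layer Iterative Soft Thresholding Algorithm (ML-ISTA) of Sulam, Aberdam, Beck and Elad is a recurrent network of this kind: its first iteration is a forward pass, and for small steps its fixed points nearly solve multi-layer Basis Pursuit. Unlike those of ISTA, these fixed points move with the steps. We ask how large the steps can be before the network stops behaving like a convex solver, and we find a sharp threshold at every depth.

For $L$ layers whose inner steps satisfy $\mu_i\|D_i\|^2\le s$, the threshold is $s=\sec^2(\pi/(L+1))$. Up to and including this value, ML-ISTA converges for a small enough last step, and a fixed point can be computed in polynomial time. For every larger value, the network can approximate any continuous vector field, and computing a fixed point is PPAD-complete. We also treat unequal steps, find the optimal Lipschitz constant of the reconstruction below the threshold, and determine the exact convergence region for two layers.

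## 1 Introduction

Sparse models describe a signal as a combination of a few atoms of a dictionary $D$. Given measurements $y$, the representation is commonly estimated by Basis Pursuit,
$$\min_\gamma\ \tfrac12\|y-D\gamma\|^2+\lambda\|\gamma\|_1 .$$
Its standard solver is ISTA [1], which iterates $\gamma\leftarrow\mathcal T_{\mu\lambda}(\gamma-\mu D^T(D\gamma-y))$, where $\mathcal T$ denotes soft thresholding. The iteration converges when $\mu\|D\|^2<2$ [2]. Moreover, for every $\mu>0$ its fixed points are the minimizers. A large step may keep ISTA from its target, but it does not change the target.

The multi-layer sparse model [3], [4] asks each representation to be sparse in a further dictionary. Writing $D_{(i,L)}=D_i\cdots D_L$, Sulam, Aberdam, Beck and Elad [5] introduced the convex pursuit
$$(P):\quad \min_\gamma\ \tfrac12\|y-D_{(1,L)}\gamma\|^2+\sum_{i=1}^{L-1}\lambda_i\|D_{(i+1,L)}\gamma\|_1+\lambda_L\|\gamma\|_1 .$$
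Their algorithm, ML-ISTA, nests one thresholding step per layer. For two layers they proved that its fixed points solve $(P)$ up to an error of the order of the inner step. They then unfolded the algorithm and trained it as a recurrent network. Their learning problem does not bound the dictionaries, so nothing keeps a trained network in the regime of small steps. This raises a question with no single-layer counterpart: *how far can the steps grow before the fixed points themselves lose the good properties of a convex problem?*

Earlier work gives sufficient conditions. Averaged operators have a well-known composition rule [6], and Bartz, Dao and Phan [7, Proposition 2.5] extended it to conically averaged operators. It keeps a single forward-backward step under control as long as $\mu\|D\|^2<4$; see also [8]. Winston and Kolter [9] impose monotonicity to make equilibrium networks well posed. These results do not say what ML-ISTA does when their conditions fail. In the other direction, weight-tied networks with unconstrained matrices can simulate untied ones [10]. ML-ISTA is far more rigid, since its feedback weights are the transposes of its forward weights, and here their norms are bounded as well.

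In this work we show that the question is decided by one $L\times L$ tridiagonal matrix. If it is positive semidefinite, the network converges for a small last step and its fixed points are tractable. If it has a negative eigenvalue, however small, the network can follow arbitrary dynamics, and its fixed points are as hard to find as Nash equilibria. For two layers we also determine exactly which pairs of steps guarantee convergence. To our knowledge, neither boundary was known.

## 2 Step Sizes in Multi-Layer Pursuit

### 2.1 The Algorithm

Fix $L\ge2$ and put $n=L-1$. An *instance* consists of dictionaries $D_i\in\mathbb R^{m_{i-1}\times m_i}$, weights $\lambda_i>0$, steps $\mu_i>0$ and an input $y$. Let $\tau_0=1$, $\tau_i=\mu_1\cdots\mu_i$ and $t=\tau_L$. Unmarked norms are Euclidean or spectral.

One iteration of ML-ISTA maps $\gamma$ to $\gamma^+=z_L$, where
$$\hat\gamma_L=\gamma,\qquad \hat\gamma_{i-1}=D_i\hat\gamma_i,\qquad z_0=y,\qquad z_i=\mathcal T_{\tau_i\lambda_i}\big(\hat\gamma_i-\mu_iD_i^T(\hat\gamma_{i-1}-z_{i-1})\big).\tag{1}$$
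For $L=2$ this is the update analyzed in [5], with $\mu=\mu_1$. For general $L$ it is Algorithm 2 of [5] after renaming the $\lambda_i$.

The iteration can be written as
$$\gamma^+=\mathcal T_{t\lambda_L}\big(\gamma-tV(\gamma)\big),\qquad V(\gamma)=D_L^T(\hat\gamma_n-z_n)/\tau_n .$$
We call $V$ the *field* of the instance. Note that
$$(\gamma-\gamma^+)/t\in V(\gamma)+\lambda_L\,\partial\|\cdot\|_1(\gamma^+).\tag{2}$$
Neither the field nor the fixed points depend on $\mu_L$. The *reconstruction* at a fixed point is $\hat\gamma_0=D_{(1,L)}\gamma$. Following [5], $\gamma$ is an *$\varepsilon$-fixed point* if $\|\gamma-\gamma^+\|\le t\varepsilon$.

### 2.2 Towards a Threshold

Call $\mu_i\|D_i\|^2$ the *gain* of layer $i$. Fix positive numbers $s_1,\dots,s_n$, and call an instance *admissible* if its first $n$ gains are at most these numbers. We write $s_L$ for a bound on the last gain.

Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,n$ with
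$$J_{ii}=1,\qquad J_{i-1,i}=-\tfrac12\sqrt{s_i}.$$
Suppose $J\succeq0$. Gaussian elimination from the last row produces the pivots
$$q_n=1,\qquad q_{i-1}=1-\frac{s_i}{4q_i}.$$
The off-diagonal entries are nonzero, so $q_1,\dots,q_n>0$ and $q_0\ge0$. We have $J\succ0$ exactly when $q_0>0$, and then $(J^{-1})_{00}=1/q_0$. Finally, with empty products equal to one, set
$$\pi_i=\prod_{j=i+1}^n\frac1{2q_j},\qquad \Gamma=\pi_0\,s_1\cdots s_n+\sum_{i=1}^n\frac{\pi_i^2}{2q_i}\,s_{i+1}\cdots s_n .$$

### 2.3 Threshold Analysis of ML-ISTA

We first record that fixed points exist for all steps. The proofs of the lemma and the theorems below are deferred to Section 4.

**Lemma 2.1.** *Every instance has a fixed point. For rational instances, the problem of computing one exactly belongs to PPAD.*

The next theorem describes the tractable side.

**Theorem 2.2.** *Suppose $J\succeq0$, and consider admissible instances.*

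*(a) ML-ISTA converges to a fixed point from every starting point if $s_L<1/\Gamma$. The same holds if $J\succ0$ and $s_L<2/(J^{-1})_{nn}$.*

*(b) For rational instances, an exact fixed point can be computed in polynomial time.*

*(c) If $J\succ0$, all fixed points have the same reconstruction. It is Lipschitz in $y$ with constant $\max\{1,\,1/q_0-1\}$, and no smaller constant holds for all admissible instances.*

The second condition in (a) can also be obtained by applying the composition rule of [7] layer by layer, and we do not claim it as new. That rule breaks down when $J$ is singular, a case which the first condition covers.

Our main result is that each of these properties fails as soon as $J$ has a negative eigenvalue.

**Theorem 2.3.** *Fix $L$ and $s_1,\dots,s_n$ with $J\not\succeq0$.*

*(a) Let $\Omega\subset\mathbb R^m$ be compact, $\Phi:\Omega\to\mathbb R^m$ continuous and $\varepsilon>0$. There is an admissible instance with $m_L=m$ and $\lambda_L\le\varepsilon$ whose field satisfies $\|V-\Phi\|\le\varepsilon$ on $\Omega$.*

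*(b) On some admissible instance, ML-ISTA started at zero fails to converge for every sufficiently small $\mu_L$. Some admissible instance with $y=0$ has fixed points with different reconstructions.*

*(c) Computing a fixed point of a rational admissible instance is PPAD-complete. For some constant $\varepsilon>0$, so is computing an $\varepsilon$-fixed point, even when $\mu_1=\dots=\mu_n=1$, all $\lambda_i$ are equal, $\|D_L\|=O(1)$ and $\|y\|=O(\sqrt{m_L})$.*

If all the $s_i$ equal $s$, the eigenvalues of $J$ are $1-\sqrt s\cos(j\pi/(L+1))$ for $j=1,\dots,L$. This gives the following.

**Corollary 2.3.1.** *Let $s_1=\dots=s_n=s$. The conclusions of Theorem 2.2 hold if $s\le\sec^2(\pi/(L+1))$, and those of Theorem 2.3 hold otherwise.*

| $L$ | 2 | 3 | 4 | 5 | large |
|---|---|---|---|---|---|
| threshold | $4$ | $2$ | $6-2\sqrt5$ | $4/3$ | $1+\pi^2/L^2+O(L^{-3})$ |

Thus a gain of one is safe at every depth. Every larger gain, including those that are safe for ISTA, leads to hardness at some finite depth.

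### 2.4 The Two-Layer Case

For two layers we can also find the exact range of the last step. Define
$$\beta(s)=\begin{cases}\dfrac{(4-s)^2}{8(2-s)},&0<s\le4/3,\\[2mm] s,&4/3\le s\le4.\end{cases}$$

**Theorem 2.4.** *Two-layer ML-ISTA converges from every starting point, on every instance with gains at most $(s_1,s_2)$, if and only if*
$$s_1\le4\qquad\text{and}\qquad s_2<2/\beta(s_1).$$

When $\|D_2\|=1$, the analysis in [5] assumes gains below $1$ and $4/3$. The composition rules [6], [7] give convergence for $s_2<2-s_1/2$. At $s_1=1$ they allow $s_2<3/2$, whereas the exact bound is $16/9$. At $s_1=4$ they allow nothing, whereas the exact bound is $1/2$. For $4/3\le s_1\le4$, the exact condition reads $t\|D_1\|^2\|D_2\|^2<2$.

## 3 Consequences for Recurrent Neural Networks

The threshold cannot be seen in the forward pass. Starting from $\gamma=0$, Equation (1) gives
$$z_i/\tau_i=\mathcal T_{\lambda_i}\big(D_i^Tz_{i-1}/\tau_{i-1}\big).$$
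Up to scale, the first unfolding is therefore the same network for all steps. Only the later unfoldings depend on the side of the threshold.

Robustness deteriorates in an explicit way as the threshold is approached. Let all inner gains be bounded by $s=\sec^2\phi$, with $0<\phi<\pi/(L+1)$. Induction gives
$$q_{L-j}=\frac{\sin((j+1)\phi)}{2\cos\phi\,\sin(j\phi)},$$
so the optimal Lipschitz constant of the reconstruction is
$$\max\Big\{1,\ \frac{\sin((L-1)\phi)}{\sin((L+1)\phi)}\Big\}.$$

Suppose the last gain is bounded by the same $s$. By symmetry $(J^{-1})_{nn}=1/q_0$, and the second condition of Theorem 2.2(a) becomes $\cos((L+1)\phi)>0$. The largest common gain that guarantees convergence thus lies between $\sec^2(\pi/(2L+2))$ and $\sec^2(\pi/(L+1))$. It is $1+\Theta(L^{-2})$.

The examples behind Theorem 2.3 do not need ill-conditioned inner dictionaries. They have $\mu_i=1$ for $i\le n$. For $i=1,\dots,n$ in turn, append atoms to $D_i$ until $D_iD_i^T=s_iI$, and append the matching zero rows to $D_{i+1}$. The new coordinates of each $\hat\gamma_i$ vanish and the old coordinates evolve as before. The field is unchanged, and all inner dictionaries are now tight frames.

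The networks trained in [5] use nonnegative thresholding, that is, a ReLU with a bias. Our convergence and Lipschitz bounds hold for arbitrary proximal maps whenever a fixed point exists, so they cover this case. Theorem 2.3(a) holds for ReLU networks when $\Omega\subset(0,\infty)^m$, as we check in Section 4.4.

## 4 Proofs of Main Theorems

### 4.1 Fixed Point Analysis

It helps to work with a larger class of networks. For a vector $\theta\ge0$, let $\operatorname{clip}_\theta=I-\mathcal T_\theta$ be the projection onto the box $[-\theta,\theta]$. A *cascade* consists of matrices $A_0,\dots,A_n$ and $C_1,\dots,C_n$, threshold vectors $\theta_i\ge0$ and an input $y$. It computes
$$r_0=A_0\gamma-y,\qquad w_i=\operatorname{clip}_{\theta_i}(A_i\gamma-C_ir_{i-1}),\qquad r_i=C_ir_{i-1}+w_i,$$
and its field is
$$V(\gamma)=A_0^Tr_0+\sum_{i=1}^nA_i^Tw_i .$$

A cascade is *tied* if $A_{i-1}=C_i^TA_i$ for all $i$. In that case $V=A_n^Tr_n$. Every instance is a tied cascade with the same field, through
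$$A_i=\frac{D_{(i+1,L)}}{\sqrt{\tau_i}},\qquad C_i=\sqrt{\mu_i}\,D_i^T,\qquad \theta_i=\sqrt{\tau_i}\,\lambda_i\mathbf 1,\qquad r_i=\frac{\hat\gamma_i-z_i}{\sqrt{\tau_i}}.\tag{3}$$
Fields of cascades can be added, by stacking the $A_i$, $\theta_i$ and $y$ and taking block-diagonal $C_i$. This preserves any common bound on $\|C_i\|$.

Define the quadratic form
$$\mathcal Q(r)=\|r_0\|^2+\sum_{i=1}^n\langle r_i-C_ir_{i-1},r_i\rangle .$$
If $\|C_i\|^2\le s_i$ for all $i$, the Cauchy–Schwarz inequality gives
$$\mathcal Q(r)\ge\rho^TJ\rho,\qquad \rho_i=\|r_i\|.\tag{4}$$

Let $\Delta$ denote the difference between the computations for two pairs $(\gamma,y)$. Projections are firmly nonexpansive, so
$$\langle\Delta w_i,\,A_i\Delta\gamma-C_i\Delta r_{i-1}\rangle\ge\|\Delta w_i\|^2 .$$
Equivalently, $\langle\Delta w_i,A_i\Delta\gamma\rangle\ge\langle\Delta w_i,\Delta r_i\rangle$. Summing over $i$ and using $A_0\Delta\gamma=\Delta r_0+\Delta y$, we obtain
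$$\langle\Delta V,\Delta\gamma\rangle\ge\mathcal Q(\Delta r)+\langle\Delta r_0,\Delta y\rangle.\tag{5}$$

*Proof of Lemma 2.1.* Comparing $(\gamma,y)$ with $(0,0)$ in (5) gives
$$\langle V(\gamma),\gamma\rangle\ge\|r_0\|^2+\langle r_0,y\rangle+\sum_{i=1}^n\langle w_i,r_i\rangle .$$
We have $\|w_i\|\le\|\theta_i\|$ and $\|r_i\|\le\|C_i\|\|r_{i-1}\|+\|\theta_i\|$. The right side is therefore at least $\|r_0\|^2-K_1(1+\|r_0\|)\ge-K_2$, with constants independent of $\gamma$. For rational data, these estimates give a $K_2$ computable in polynomial time.

Take a rational $R>K_2/\lambda_L$. By Brouwer's theorem, $\gamma\mapsto\operatorname{clip}_R(\gamma^+)$ has a fixed point $\gamma$ in $[-R,R]^{m_L}$. The map $\operatorname{clip}_R\circ\mathcal T_{t\lambda_L}$ is the proximal map of $t\lambda_L\|\cdot\|_1$ restricted to this box. Its optimality condition, tested at $0$, gives
$$\lambda_L\|\gamma\|_1\le-\langle V(\gamma),\gamma\rangle\le K_2 .$$
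Hence $\gamma$ is interior to the box, and $\gamma=\gamma^+$.

The clipped map is computed by a circuit of sums, maxima, minima and multiplications by rational constants. Finding an exact fixed point of such a self-map of a box is in PPAD [11]. ∎

### 4.2 Tying the Dictionaries

The next lemma shows that tying costs an arbitrarily small amount of gain. The idea is to carry a magnified copy of $\gamma$ through the layers, from which small weights can read any linear function.

**Lemma 4.1.** *Let a cascade with field $V$ satisfy $\|C_i\|\le c_i<\sqrt{s_i}$. For every $\lambda>0$ there is an admissible instance with the same input, with $\mu_1=\dots=\mu_n=1$, all $\lambda_i=\lambda$ and $D_{(1,L)}=A_0$, whose field $V'$ satisfies*
$$\sup_\gamma\|V'(\gamma)-V(\gamma)\|\le K\lambda .$$
*The constant $K$ is independent of $\lambda$.*

*Suppose further that $L$, the $c_i$, the $s_i$ and a bound on the $\|A_i\|$ are fixed, and that all dimensions are at most $N$. Then $K=O(\sqrt N)$ and $\|D_L\|=O(1)$. For rational data, the instance is rational and computable in time polynomial in the data size, $1/\lambda$ and the largest threshold.*

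*Proof.* We proceed in three steps.

*Tying.* For a small rational $\eta>0$, put $A_0'=A_0$, and for $i\ge1$ put
$$A_i'=\begin{bmatrix}A_i\\ \eta^{-i}I\end{bmatrix},\qquad 
(C_i')^T=\begin{bmatrix}C_i^T&\eta^i(A_{i-1}-C_i^TA_i)\\0&\eta I\end{bmatrix},\qquad 
\theta_i'=\begin{bmatrix}\theta_i\\0\end{bmatrix}.$$
For $i=1$, omit the second block row of $(C_i')^T$. Then $(C_i')^TA_i'=A_{i-1}'$, and $\|C_i'\|\le c_i+O(\eta)<\sqrt{s_i}$.

By induction, the first block of $r_i'$ is $r_i$ and $w_i'=(w_i,0)$. The new cascade is thus tied and has field $V$.

*Rounding.* Replace each threshold by a positive integer multiple of $\lambda$ at distance at most $\lambda$. Scalar clipping is 1-Lipschitz in both its argument and its threshold. The resulting changes satisfy $\Delta r_0'=0$ and
$$\|\Delta w_i'\|\le\|C_i'\|\|\Delta r_{i-1}'\|+\lambda\sqrt{2N},\qquad 
\|\Delta r_i'\|\le\|C_i'\|\|\Delta r_{i-1}'\|+\|\Delta w_i'\| .$$
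The field therefore changes by at most $K\lambda$, with $K$ as stated.

*Duplicating.* Replace a coordinate of threshold $p\lambda$ by $p^2$ coordinates of threshold $\lambda$. Let $E_i$ be the isometry that sends each old basis vector of layer $i$ to $1/p$ times the sum of its copies, and let $E_0=I$. Replace $A_i'$ by $E_iA_i'$ and $C_i'$ by $E_iC_i'E_{i-1}^T$.

This preserves tying and norms. Since $\operatorname{clip}_\lambda(a/p)=\operatorname{clip}_{p\lambda}(a)/p$, the new variables are $E_ir_i'$ and $E_iw_i'$, so the field is unchanged. By (3), the result is an instance with $D_i=E_{i-1}(C_i')^TE_i^T$ for $i\le n$ and $D_L=E_nA_n'$. ∎

### 4.3 Proof of Theorem 2.2

**(a)** Let $\gamma^*$ be a fixed point, and let $\Delta$ compare $\gamma$ with $\gamma^*$. Put $e=\gamma-\gamma^*$, $e^+=\gamma^+-\gamma^*$ and $d=e^+-e$. Monotonicity of the subdifferential in (2) gives
$$\|e^+\|^2-\|e\|^2+\|d\|^2\le-2t\langle\Delta V,e^+\rangle.\tag{6}$$

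Set $f_0=\Delta r_0=A_0e$, and $f_i=\Delta r_i-C_i\Delta r_{i-1}/(2q_i)$ for $i\ge1$. By the recursion for the pivots,
$$q_i\|f_i\|^2\le q_i\|\Delta r_i\|^2-\langle C_i\Delta r_{i-1},\Delta r_i\rangle+(1-q_{i-1})\|\Delta r_{i-1}\|^2 .$$
Summing yields $\mathcal Q(\Delta r)\ge\sum_{i=0}^nq_i\|f_i\|^2$. Tying yields $\Delta V=A_n^T\Delta r_n=\sum_{i=0}^n\pi_iA_i^Tf_i$. Together with (5) and $q_0\ge0$, these give
$$\begin{aligned}\langle\Delta V,e^+\rangle&\ge\pi_0\langle A_0e,A_0d\rangle+\sum_{i=1}^n\big(q_i\|f_i\|^2+\pi_i\langle f_i,A_id\rangle\big)\\
&\ge\frac{\pi_0}2\big(\|A_0e^+\|^2-\|A_0e\|^2-\|A_0d\|^2\big)-\sum_{i=1}^n\frac{\pi_i^2}{4q_i}\|A_id\|^2 .\end{aligned}$$

By (3), $t\|A_i\|^2\le s_{i+1}\cdots s_L$. With $E(e)=\|e\|^2+t\pi_0\|A_0e\|^2$, inequality (6) therefore implies
$$E(e^+)\le E(e)-(1-s_L\Gamma)\|d\|^2 .$$
If $s_L\Gamma<1$, the iterates are bounded and their increments tend to zero. Some cluster point exists, and it is a fixed point. Taking it as $\gamma^*$ shows that the whole sequence converges.

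If $J\succ0$, then $\rho^TJ\rho\ge\rho_n^2/(J^{-1})_{nn}$. By (4) and (5),
$$\langle\Delta V,e^+\rangle\ge\frac{\|\Delta r_n\|^2}{(J^{-1})_{nn}}+\langle\Delta r_n,A_nd\rangle\ge-\tfrac14(J^{-1})_{nn}\|A_nd\|^2 .$$
The same argument with $E(e)=\|e\|^2$ gives the second condition.

**(b)** Regard $\gamma,z_1,\dots,z_n$ as free variables, with $z_0=y$ and $z_L=\gamma$. Define the affine functions
$$G_i=(\hat\gamma_i-z_i)/\tau_i,\qquad u_i=G_i-D_i^TG_{i-1}.$$
The equation for $z_i$ in (1) says that $u_i\in\lambda_i\partial\|\cdot\|_1(z_i)$. Equivalently, $\|u_i\|_\infty\le\lambda_i$ and $\langle u_i,z_i\rangle=\lambda_i\|z_i\|_1$. Fixed points thus correspond to the points of value zero in
$$\min\ \sum_{i=1}^L\big(\lambda_i\|z_i\|_1-\langle u_i,z_i\rangle\big)\quad\text{s.t.}\quad\|u_i\|_\infty\le\lambda_i\quad(1\le i\le L).$$
The objective is nonnegative on the feasible set, and its minimum is zero by Lemma 2.1.

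Since $G_L=0$, the sum $\sum_i\langle u_i,\hat\gamma_i\rangle$ telescopes to $-\langle G_0,G_0+y\rangle$. Hence
$$-\sum_{i=1}^L\langle u_i,z_i\rangle=\langle G_0,y\rangle+\mathcal Q\big(\sqrt{\tau_0}\,G_0,\dots,\sqrt{\tau_n}\,G_n\big).$$
By (4), this quadratic function is convex. After linearizing the $\ell_1$ terms, we have a convex quadratic program with rational data. Such programs can be solved exactly in polynomial time [12].

**(c)** Put $\kappa=(J^{-1})_{00}=1/q_0$. For fixed points belonging to two inputs, (2) gives $\langle\Delta V,\Delta\gamma\rangle\le0$. By (4) and (5),
$$\|\Delta r_0\|^2/\kappa+\langle\Delta r_0,\Delta y\rangle\le0 .$$
This says that $\|\Delta r_0+\frac\kappa2\Delta y\|\le\frac\kappa2\|\Delta y\|$. Since $\Delta\hat\gamma_0=\Delta r_0+\Delta y$,
$$\|\Delta\hat\gamma_0\|\le\big(\tfrac\kappa2+|1-\tfrac\kappa2|\big)\|\Delta y\|=\max\{1,\kappa-1\}\,\|\Delta y\| .$$

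For sharpness, take $0<c_i<\sqrt{s_i}$, and let $J_c$ be $J$ with $c_i$ in place of $\sqrt{s_i}$. For $c_i$ close to $\sqrt{s_i}$, we have $J_c\succ0$. Let $v$ be the column of $J_c^{-1}$ with index $0$. Consider the scalar cascade
$$y=-1,\qquad A_0=v_0-1,\qquad A_i=v_i,\qquad C_i=c_i\qquad(i\ge1),$$
with thresholds so large that no clipping occurs near $\gamma=1$.

At $\gamma=1$ we have $r=v$, so $V(1)=v^TJ_cv-v_0=0$. Near this point $V$ is affine with slope $a^TJ_ca>0$, where $a=(A_0,\dots,A_n)$. Apply Lemma 4.1. For small $\lambda$, the function $V'+\lambda$ has a zero near $1$, and by (2) this zero is a fixed point. Its reconstruction tends to $v_0-1$ as $\lambda\to0$, while the input $0$ has reconstruction $0$. Finally, $v_0\to\kappa$ as $c_i\to\sqrt{s_i}$.

The constant $1$ is approached in the same way from the cascade with $y=A_0=1$ and $A_i=0$ for $i\ge1$. ∎

### 4.4 Proof of Theorem 2.3

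**A building block.** Write $J=I-S$. The largest eigenvalue of $S$ exceeds $1$. By strict interlacing for tridiagonal matrices with nonzero off-diagonal entries, it also exceeds that of the leading $n\times n$ block of $S$. Scaling $S$ down and perturbing, we can choose rationals $0<c_i<\sqrt{s_i}$ such that $J_c$ has a negative eigenvalue while its leading $n\times n$ block $J'$ is positive definite.

Let $v=(v_0,\dots,v_{n-1})$ be the last column of $(J')^{-1}$, scaled so that $v_{n-1}=1$. Put $p=v^TJ'v>0$. The Schur complement of $J'$ in $J_c$ is $1-c_n^2/(4p)$, and it is negative. Therefore
$$\nu:=p/c_n^2<1/4 .$$
Also $v_0\ne0$, since otherwise the tridiagonal equations would force $v=0$.

Given matrices $U,R$ of equal size, consider the cascade
$$y=0,\qquad C_i=c_iI,\qquad A_n=U,\qquad A_i=\frac{v_i}{c_n}(U-R)\quad(i<n).$$
Its thresholds are $\Lambda$ in layers $1,\dots,n-1$ and $\theta$ in layer $n$.

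There is a constant $K_0$, depending only on $c$ and a bound on $\|U-R\|$, such that no clipping occurs before layer $n$ when $K_0\|\gamma\|\le\Lambda$. For such $\gamma$ we have $r_i=A_i\gamma$ for $i<n$ and $w_n=\operatorname{clip}_\theta(R\gamma)$. The field is then
$$V(\gamma)=\nu\,(U-R)^T(U-R)\gamma+U^T\operatorname{clip}_\theta(R\gamma).\tag{7}$$

**(a)** Take $\Lambda$ large enough for (7) to hold on $\Omega$, with single rows $U=u^T$ and $R=a^T$.

We first insert an offset $b\in\mathbb R$. Append one coordinate to each of the layers $0,\dots,n-1$, with a zero row in $A_i$, zero thresholds and input value $Y>0$. Keep $C_i=c_iI$ for $i<n$. The new coordinate of $r_{n-1}$ is $-c_1\cdots c_{n-1}Y$. Append the entry $b/(c_1\cdots c_{n-1}Y)$ to $C_n$. For large $Y$ we still have $\|C_n\|<\sqrt{s_n}$, and on $\Omega$ the field is
$$\nu(u-a)(u-a)^T\gamma+u\operatorname{clip}_\theta(a^T\gamma+b).\tag{8}$$

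For $a=-u$, $b=0$ and large $\theta$, this equals $(4\nu-1)uu^T\gamma$ on $\Omega$. Since $4\nu<1$, every negative semidefinite map of rank one arises in this way. Adding such a field cancels the first term of (8).

Every finite sum $\sum_ju_j\operatorname{clip}_1(a_j^T\gamma+b_j)$ is therefore, on $\Omega$, the field of a cascade with $\|C_i\|<\sqrt{s_i}$. For any continuous non-polynomial activation, such sums are uniformly dense in the continuous maps on a compact set [13]. Lemma 4.1 completes the proof.

For ReLU networks, $\operatorname{clip}_\theta$ is replaced by $\min\{\cdot,\theta\}$. The construction is unchanged as long as the coordinates with zero threshold have nonnegative arguments. The offset coordinates have arguments $c_1\cdots c_iY>0$. The coordinates added in Lemma 4.1 have arguments $\eta^{-i}\gamma+O(\eta)$, which for small $\eta$ are positive on a compact $\Omega\subset(0,\infty)^m$.

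**(b)** In the plane, put $\xi=\gamma-(1,0)$ and
$$\Phi(\gamma)=(\|\xi\|^2-1)\xi+\xi^\perp ,$$
where $\xi^\perp$ is $\xi$ rotated by a right angle. By (a) and (2), some admissible instance has $\gamma^+=\gamma-tg$ with $\|g-\Phi(\gamma)\|\le1/10$, for all $t>0$ and all $\|\xi\|\le2$.

On the annulus $1/2\le\|\xi\|\le2$ we have $2/5\le\|g\|\le7$. Within it, $\langle g,\xi\rangle<0$ when $\|\xi\|\le3/4$, and $\langle g,\xi\rangle>1$ when $\|\xi\|\ge3/2$. The annulus is thus invariant for all small $t$. It contains $\gamma=0$, and every step in it has length at least $2t/5$. The iterates do not converge.

For the second claim, take $U=-1$, $R=1$ and $\theta=1$ in (7), with $\Lambda$ large. The field $4\nu\gamma-\operatorname{clip}_1(\gamma)$ is negative at $1$ and positive at $1/\nu$. After applying Lemma 4.1 with small $\lambda$, the function $V'+\lambda$ has a zero between these points. This zero is a fixed point, and its reconstruction is nonzero because $v_0\ne0$. Since $y=0$, the origin is also a fixed point.

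**(c)** Membership in PPAD is Lemma 2.1. For hardness we use Rubinstein's theorem [14, Theorem 1]: for some constant $\varepsilon_0\in(0,1)$, finding an $\varepsilon_0$-approximate Nash equilibrium of a degree-3 polymatrix game with two actions per player and payoffs in $[0,1]$ is PPAD-complete.

Given such a game with $m$ players, encode the strategy of player $j$ by the difference $x_j\in[-1,1]$ of its two probabilities. The payoff advantage of its first action is $(Mx+g)_j$ for a rational matrix $M$ and vector $g$. Bounded degree gives $\|M\|=O(1)$ and $\|g\|=O(\sqrt m)$. It suffices to find $x\in[-1,1]^m$ such that
$$(Mx+g)_j>\varepsilon_0\Rightarrow x_j=1,\qquad (Mx+g)_j<-\varepsilon_0\Rightarrow x_j=-1.\tag{9}$$

Put $W=I+\delta M$ and $\sigma=(1-4\nu)/2>0$. For a small enough rational constant $\delta\in(0,1)$,
$$P:=I-\nu(I+W)(I+W)^T\succeq\sigma I .$$
We can compute a rational $B$ with $B^TB=P$ in polynomial time. To do so, take a rational $LDL^T$ factorization of $P$ and write each pivot $a/b$ as $ab/b^2$. The binary expansion of $ab$ expresses it as a sum of polynomially many squares, since each power of two is a sum of at most two squares.

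Now add two cascades. The first is the building block with $R=I$, $U=-W^T$ and $\theta=1$. The second has $A_0=B$, input $\delta BP^{-1}g$ and all other matrices zero, so its field is $P\gamma-\delta g$. Wherever (7) holds, the total field is
$$V(\gamma)=\gamma-x-\delta(Mx+g),\qquad x=\operatorname{clip}_1(\gamma).\tag{10}$$
This is Robinson's normal map [15] for the equilibrium conditions of the game.

We must exclude approximate zeros outside the region where (7) holds. The building block without its last layer is a cascade with zero input and tridiagonal matrix $J'\succ0$. By (4) and (5), its field has a nonnegative inner product with $\gamma$ everywhere. The last layer contributes $-Ww_n$, where $\|w_n\|\le\sqrt m$. Thus, for all $\gamma$ and every $\Lambda$,
$$\langle V(\gamma),\gamma\rangle\ge\sigma\|\gamma\|^2-\big(\|W\|\sqrt m+\delta\|g\|\big)\|\gamma\| .$$
So $\|V(\gamma)\|\le1$ forces $\|\gamma\|=O(\sqrt m)$, independently of $\Lambda$. Choose an integer $\Lambda=O(\sqrt m)$ for which (10) holds at all such points.

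Apply Lemma 4.1 with a rational $\lambda=\Theta(m^{-1/2})$ such that $(K+\sqrt m)\lambda\le\delta\varepsilon_0/2$. This produces, in polynomial time, an admissible instance with the stated norm bounds. Put $\varepsilon=\delta\varepsilon_0/2$. By (2), every $\varepsilon$-fixed point satisfies
$$\|V(\gamma)\|\le\varepsilon+\lambda\sqrt m+K\lambda\le\delta\varepsilon_0\le1 ,$$
so (10) applies to it. If $(Mx+g)_j>\varepsilon_0$, then $\gamma_j-x_j>0$, and hence $x_j=1$. The other implication in (9) is symmetric. Exact fixed points are $\varepsilon$-fixed points, so both problems are PPAD-hard. ∎

### 4.5 Proof of Theorem 2.4

Write $s=s_1$ and $\beta=\beta(s)$. Note that $\beta>1$, since $\beta=1+s^2/(16-8s)$ for $s\le4/3$.

**Sufficiency.** We compare each iteration both with a fixed point and with the preceding iteration. This is a simple case of the multiplier technique of Zames and Falb [16], which was applied to optimization algorithms in [17].

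Fix a fixed point $\gamma^*$, and put
$$Q=\mu_1D_1^TD_1,\qquad D=\sqrt{\mu_2}\,D_2,\qquad e_k=\gamma^k-\gamma^* .$$
The first layer thresholds $p^k=(I-Q)D_2\gamma^k+\mu_1D_1^Ty$. Let $p^*$ be the corresponding vector at $\gamma^*$. The map $N=I-2\mathcal T_{\mu_1\lambda_1}$ is nonexpansive. With $u_k=\sqrt{\mu_2}\,(N(p^k)-N(p^*))$, the iteration reads
$$e_{k+1}=e_k-\tfrac12D^T\big((I+Q)De_k+u_k\big)-v_k,\tag{11}$$
where $v_k$ is the difference of the subgradients of $t\lambda_2\|\cdot\|_1$ used at $\gamma^{k+1}$ and at $\gamma^*$.

For a tuple $T=(e,e^+,u,v)$, define the quadratic forms
$$a(T)=\langle v,e^+\rangle,\qquad b(T)=\|(I-Q)De\|^2-\|u\|^2 .$$
Let $T_k=(e_k,e_{k+1},u_k,v_k)$. Both forms are nonnegative at $T_k$ and at $T_k-T_{k-1}$.

For a polynomial $F(\omega)$, write $[e]_F=\langle F(Q)De,De\rangle$. For $\alpha>0$, set
$$F_\alpha^\pm=\frac\alpha2(1-\omega)^2\pm\frac1{2\alpha},\qquad X_\alpha=1+\omega-F_\alpha^+,\qquad Y_\alpha=1+\omega+F_\alpha^+,$$
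$$E_\alpha(e)=\|e\|^2+\tfrac12[e]_{F_\alpha^-}.$$

Let $T$ be any tuple obeying the linear relation (11), and put $\bar e=(e^++e)/2$ and $\tilde e=(e^+-e)/2$. Taking the inner product of (11) with $2e^+$ gives
$$\|e^+\|^2-\|e\|^2+4\|\tilde e\|^2+2a(T)=-[\bar e]_{1+\omega}+[\tilde e]_{1+\omega}-\langle u,De^+\rangle .$$
Young's inequality and the parallelogram law give
$$\begin{aligned}-\langle u,De^+\rangle&\le\tfrac\alpha2\|u\|^2+\tfrac1{2\alpha}\|De^+\|^2\\
&=-\tfrac\alpha2b(T)+[\bar e]_{F_\alpha^+}+[\tilde e]_{F_\alpha^+}+\tfrac12[e]_{F_\alpha^-}-\tfrac12[e^+]_{F_\alpha^-}.\end{aligned}$$
Combining the two,
$$E_\alpha(e^+)-E_\alpha(e)+2a(T)+\tfrac\alpha2b(T)\le-[\bar e]_{X_\alpha}+[\tilde e]_{Y_\alpha}-4\|\tilde e\|^2.\tag{12}$$

Now choose $\alpha=2/(2-s)$ if $s\le4/3$, and $\alpha=1/(s-1)$ otherwise. Put $\chi=\max\{1,1/\alpha\}$. We claim that on $[0,s]$,
$$X_1\ge0,\qquad Y_\alpha\le2\beta,\qquad Y_1-\chi X_\alpha\le2\beta.\tag{13}$$

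- The first holds because $X_1=\omega(4-\omega)/2$ and $s\le4$.
- For the second, $Y_\alpha$ is convex, so it suffices to check the endpoints. If $s\le4/3$, both values equal $2\beta$. Otherwise $Y_\alpha(s)=2s$ and $Y_\alpha(0)=s^2/(2s-2)\le2s$.
- For the third, if $s\le2$ then $\chi=1$ and $Y_1-X_\alpha=Y_\alpha-X_1\le2\beta$. If $2<s\le4$ then $\chi=s-1$. The convex function $Y_1-\chi X_\alpha$ then equals $4-2s+s^2/2$ at both endpoints, and this is at most $2s$.

Apply (12) with parameter $1$ to $T^+=(T_k+T_{k-1})/2$. Add $\chi$ times (12) with parameter $\alpha$ for $T^-=(T_k-T_{k-1})/2$. We have $a(T^-)\ge0$ and, by the parallelogram law, $a(T^+)+a(T^-)\ge0$. The same holds for $b$. Since $\chi\ge1$ and $\chi\alpha\ge1$, the terms in $a$ and $b$ have a nonnegative sum and can be dropped.

Define
$$H_k=E_1\Big(\frac{e_k+e_{k-1}}2\Big)+\chi E_\alpha\Big(\frac{e_k-e_{k-1}}2\Big),$$
$$\xi_0=\frac{e_{k+1}+2e_k+e_{k-1}}4,\qquad \xi_1=\frac{e_{k+1}-e_{k-1}}4,\qquad \xi_2=\frac{e_{k+1}-2e_k+e_{k-1}}4 .$$
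The spectrum of $Q$ lies in $[0,s]$, and $\|D\|^2\le s_2<2/\beta$. Using (13), we obtain
$$\begin{aligned}H_{k+1}-H_k&\le-[\xi_0]_{X_1}+[\xi_1]_{Y_1-\chi X_\alpha}-4\|\xi_1\|^2+\chi\big([\xi_2]_{Y_\alpha}-4\|\xi_2\|^2\big)\\
&\le-(4-2\beta s_2)\big(\|\xi_1\|^2+\|\xi_2\|^2\big)\\
&\le-\tfrac14(2-\beta s_2)\|\gamma^{k+1}-\gamma^k\|^2 .\end{aligned}$$
The last step uses $\xi_1+\xi_2=(e_{k+1}-e_k)/2$.

Finally, $\alpha\beta\ge1$ gives $E_\alpha(e)\ge(1-s_2/(4\alpha))\|e\|^2\ge\|e\|^2/2$. Likewise $E_1(e)\ge\|e\|^2/2$. Hence $H_k\ge\|e_k\|^2/4$. The iterates are bounded and their increments tend to zero, so they have a cluster point that is a fixed point. Taking it as $\gamma^*$, the nonincreasing sequence $H_k$ tends to zero along a subsequence. Therefore $\gamma^k\to\gamma^*$.

**Necessity.** If $s>4$, Theorem 2.3(b) gives a non-convergent instance for every $s_2>0$. For $s\le4$, we construct a cycle of period two with gains $(s,2/\beta)$.

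Choose unit vectors $u,h\in\mathbb R^2$ with $\langle u,h\rangle^2=\zeta$, where $\zeta=(4-s)/(8-4s)$ if $s\le4/3$ and $\zeta=1$ otherwise. Put $p=(I-suu^T)h$. Then $\langle h,p\rangle=1-s\zeta$, and $\|p\|$ equals $1-s/2$ in the first case and $s-1$ in the second. In both cases, the smallest eigenvalue of $(hp^T+ph^T)/2$ is
$$\tfrac12\big(\langle h,p\rangle-\|p\|\big)=1-\beta .$$
Take a corresponding unit eigenvector as the first coordinate vector, so that $h_1p_1=1-\beta<0$. This forces $h_1\ne0$. It also forces $u_1\ne0$, since otherwise $p_1=h_1$.

Set $\mu_1=\mu_2=1$, $D_1=\sqrt s\,u^T$, $D_2=\sqrt{2/\beta}\,h$ and $y=1$. For the moment, use thresholds $(0,\infty)$ in the first layer and $0$ in the second. The iteration is
$$\gamma^+=-\gamma+2\gamma^*,\qquad 2\gamma^*=\sqrt{2s/\beta}\;h_1u_1\ne0 .$$
At $\gamma^*$ we have $D_2^T(D_2\gamma^*-z_1)=0$, so the first coordinate of $z_1$ is nonzero.

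Now use thresholds $(\lambda,j\lambda)$ in the first layer and $\lambda$ in the second, where $\lambda$ is small and the integer $j$ makes $j\lambda$ large. On a fixed neighborhood of $\gamma^*$, the activation pattern and the signs are unchanged. There the iteration is $\gamma^+=-\gamma+c$ for a constant $c=2\gamma^*+O(\lambda)$, and it has cycles of period two. The duplication step of Lemma 4.1 makes all thresholds equal to $\lambda$ without changing the iteration or the gains. ∎

## 5 Conclusion

Motivated by the use of ML-ISTA as a trainable network, we have determined how large its inner steps can be before it stops behaving like a convex solver. One tridiagonal matrix separates convergence and polynomial-time computation from arbitrary dynamics and PPAD-completeness, at every depth. For two layers we have also found the exact convergence region.

These are worst-case results, and our hard instances use a tall last dictionary. We have not studied where trained or random dictionaries lie relative to the threshold. The exact range of the last step for three or more layers, and the complexity of the ReLU variant, remain open.

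## References

[1] I. Daubechies, M. Defrise, C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.* 57, 2004.

[2] P. L. Combettes, V. R. Wajs, "Signal recovery by proximal forward-backward splitting," *Multiscale Model. Simul.* 4, 2005.

[3] V. Papyan, Y. Romano, M. Elad, "Convolutional neural networks analyzed via convolutional sparse coding," *J. Mach. Learn. Res.* 18, 2017.

[4] A. Aberdam, J. Sulam, M. Elad, "Multi-layer sparse coding: the holistic way," *SIAM J. Math. Data Sci.* 1, 2019.

[5] J. Sulam, A. Aberdam, A. Beck, M. Elad, "On multi-layer basis pursuit, efficient algorithms and convolutional neural networks," *IEEE Trans. Pattern Anal. Mach. Intell.* 42, 2020. arXiv:1806.00701.

[6] P. L. Combettes, I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *J. Math. Anal. Appl.* 425, 2015.

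[7] S. Bartz, M. N. Dao, H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *J. Global Optim.* 82, 2022. arXiv:1910.14185.

[8] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM J. Optim.* 31, 2021.

[9] E. Winston, J. Z. Kolter, "Monotone operator equilibrium networks," *NeurIPS*, 2020.

[10] S. Bai, J. Z. Kolter, V. Koltun, "Deep equilibrium models," *NeurIPS*, 2019.

[11] K. Etessami, M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.* 39, 2010.

[12] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.* 20, 1980.

[13] M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks* 6, 1993.

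[14] A. Rubinstein, "Inapproximability of Nash equilibrium," *SIAM J. Comput.* 47, 2018. arXiv:1405.3322.

[15] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.* 17, 1992.

[16] G. Zames, P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control* 6, 1968.

[17] L. Lessard, B. Recht, A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.* 26, 2016.
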